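# Accelerated Price Averaging for Flow Control with Constant Heterogeneous Delays: Global Convergence and a Sharp Pole Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Athuraliya, Lapsley and Low proposed that links average their past prices to counter feedback delay. They stated that their algorithm converges globally, and exponentially near equilibrium, if the stepsize is small enough. We give explicit signed weights and stepsizes for the same iteration. For Lipschitz demands, the iteration converges globally on every network that has a dual optimum, under arbitrary constant delays. The stepsize of a link is set by one local number, a weighted second moment of its round trip delays. Let $\lambda$ bound from below the equilibrium curvature of the dual function relative to these numbers, and let the delays be at most $\lambda^{-1/2}$. As $\lambda\to0$, the weights can be tuned to give the local convergence exponent $(2\pi-o(1))\sqrt\lambda/\ln(1/\lambda)$. In the worst case no linear time-invariant link law with the same information does better, even in the constant $2\pi$. An exponent of the same order holds for the nonlinear system if the dual function has quadratic growth $\lambda$ on a convex set containing the trajectory.**

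*Keywords*—**Optimization flow control, price averaging, feedback delay, acceleration, global stability**

## I. INTRODUCTION

In optimization flow control [2], links adjust prices and sources adjust rates so as to solve the dual of a utility maximization problem. Feedback delay slows this computation. Athuraliya, Lapsley and Low [1] therefore let each link start its update from a weighted average of its past prices. Their main result [1, Theorem 2], stated without proof, asserts global convergence and local exponential stability for a sufficiently small stepsize. It gives neither a stepsize nor a rate. The purpose of this paper is to find how fast price averaging can be made while it remains globally convergent.

We keep the sources and the form of the link update, and change only the weights and stepsizes. Theorem 1 places the poles of the linearized system in an explicit disc. Theorem 2 proves global convergence for Lipschitz demands, with an explicit exponential rate under quadratic growth. Once the memory of the links exceeds a fixed multiple of the largest delay, these rates depend on the delays only through a second moment at each link. Theorem 3 shows that the disc is asymptotically the smallest that any linear time-invariant law can guarantee from these moments and a curvature bound.

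Much is known about stability under delay. Paganini, Doyle and Low [3] obtain local stability on arbitrary networks by scaling gains with round trip times. Peet and Lall [4] prove global stability of that law for one link and a common delay. Ying, Dullerud and Srikant [5] give global conditions for other controllers on general networks. Even, Hendrikx and Massoulié [6] obtain unaccelerated rates for gossip algorithms in terms of local delays.

Without delay, prices can be accelerated by momentum [7], [8]. With a common delay $T$ and condition number $\kappa$, the best time constant of a first order method has order $T\sqrt\kappa$ [9]. The work closest to ours is the DREAM method [10], which attains this order without idling, for unconstrained problems with a single delay. In a network the prices are constrained, each source and link pair has its own delay, and a link sees only its total load. Holding all prices for the largest delay $T$ recovers $T\sqrt\kappa$. Our time constant exceeds this by at most a logarithmic factor, and it can be smaller by a factor of order $T/\ln T$ (Section III-D).

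Several tools are borrowed. The global proof uses a Zames–Falb multiplier [11] with exponential weights, as in [12], [10]. A global multiplier argument is paired with a sharper local rate in [13]. Power-law memory is used in [14] to accelerate stochastic gradient descent. Our lower bound starts from the conformal mapping argument for gain margins; see [15].

Section II gives the model. Section III constructs and analyzes the algorithm. Section IV proves the matching limit, and Section V discusses limitations.

## II. OPTIMIZATION MODEL AND PRICE AVERAGING

Link $l$ has capacity $c_l$ and carries the sources $S(l)$. Source $s$ uses the links $L(s)$, and $n_s=|L(s)|$. It has a strictly concave utility $U_s$ on an interval $I_s$. For a vector $p$ indexed by links, write $p^s=\sum_{l\in L(s)}p_l$. The dual of maximizing $\sum_sU_s(x_s)$ under the capacity constraints is

$$\min_{p\ge0}\ D(p)=\sum_sB_s(p^s)+\sum_lc_lp_l,\qquad B_s(q)=\max_{x\in I_s}\{U_s(x)-qx\}.$$

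The maximizer $x_s(q)$ is the demand of source $s$. It is nonincreasing, and $B_s'=-x_s$. We assume throughout:

**C1:** Each $x_s$ is finite and $\beta_s$-Lipschitz on $[0,\infty)$, with $\beta_s>0$.

**C2:** $D$ has a minimizer $p^*\ge0$.

C1 holds under the curvature condition of [2], that $I_s$ is compact and $-U_s''\ge1/\beta_s$. For any minimizer, the rates $x_s^*=x_s(p^{*s})$ are primal optimal, and the spare capacities $\bar c_l=c_l-\sum_{s\in S(l)}x_s^*$ satisfy $\bar c_l\ge0$ and $\bar c_lp_l^*=0$.

The delays from link to source and from source to link are arbitrary integers $\tau_{ls},\tau_{sl}\ge0$. Put

$$d_{sl}=\tau_{sl}+1,\qquad T_{ls}=\tau_{ls}+d_{sl},\qquad T=\max_s\max_{l,l'\in L(s)}(\tau_{l's}+d_{sl}).$$

We study the iteration (23–24) of [1], with a stepsize for each link.

**A1: Price averaging**

$$p_l(t+1)=\Big[\sum_{\tau\ge0}\mu(\tau)p_l(t-\tau)+\gamma_l\Big(\sum_{s\in S(l)}x_s(t-\tau_{sl})-c_l\Big)\Big]^+,$$

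$$x_s(t)=x_s\Big(\sum_{l\in L(s)}p_l(t-\tau_{ls})\Big).$$

All that link $l$ knows about its sources is a positive number

$$W_l\ \ge\sum_{s\in S(l)}n_s\beta_sT_{ls}^2. \tag{1}$$

We measure prices in the norm $\|v\|^2=\sum_lW_l|v_l|^2$. By the Cauchy–Schwarz inequality,

$$\sum_s\beta_s\Big|\sum_{l\in L(s)}\chi_{ls}v_l\Big|^2\le\|v\|^2\qquad\text{whenever all }|\chi_{ls}|\le T_{ls}. \tag{2}$$

## III. ACCELERATED ALGORITHM

We first choose the weights. We then treat the linearized system and the nonlinear system in turn. The symbol $z$ denotes both a complex variable and the unit delay, $(zf)(t)=f(t-1)$. Nonzero poles are therefore reciprocals of characteristic roots.

### A. Averaging weights

Fix $\varepsilon\in(0,1/2]$ and an integer $K\ge1$, common to all links. Define

$$\theta=1+\frac1K,\qquad \sigma=\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac1K\Big(\frac{\ln K}{\pi}+\frac4{\varepsilon^2}\Big), \tag{3}$$

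$$M(z)=(1+\varepsilon)\Big[\frac2{\varepsilon^2}(1-z)+\frac2\pi\sum_{k\le K,\ k\text{ odd}}\frac{\theta^{1-k}}{k^2}(1-z^k)\Big].$$

Thus $M(z)=\sum_{k=1}^Ka_k(1-z^k)$ with all $a_k\ge0$. Let $N=\sigma+M$ and $A=N^2-\sigma^2$. The control law is

$$\sum_{\tau=0}^{2K-1}\mu(\tau)z^{\tau+1}=1-\frac{A(z)}{A(0)},\qquad\gamma_l=\frac1{A(0)W_l}. \tag{4}$$

The weights sum to one because $A(1)=0$. Some may be negative.

*Lemma 1:* Let $\delta=\delta(z)=(1+\varepsilon)|1-z|/2$. For $|z|\le\theta$,

$$\operatorname{Re}N(z)\ge\delta+\varepsilon\sigma,\qquad |M(z)|\ge4\delta/\varepsilon^2. \tag{5}$$

*Proof:* Let

$$\Psi(z)=\frac\pi4+\frac1K-\frac2\pi\sum_{k\le K,\ k\text{ odd}}\frac{z^k}{k^2}.$$

On $[-\pi,\pi]$ we have $|\omega|/2=\pi/4-(2/\pi)\sum_{k\text{ odd}}k^{-2}\cos k\omega$. The terms with $k>K$ contribute at most $1/K$ in absolute value. Hence $\Psi(1)\le2/K$ and $\operatorname{Re}\Psi(e^{j\omega})\ge|\omega|/2\ge|1-e^{j\omega}|/2$. Since $|1-z|$ is subharmonic, $\operatorname{Re}\Psi(z)\ge|1-z|/2$ on the closed unit disc.

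Next, $-(\pi/2)\operatorname{Re}\Psi'(e^{j\omega})$ is a partial sum of $\sum_{i\ge0}\cos(i\phi)/(2i+1)$ with $\phi=2\omega$. By symmetry and continuity it suffices to consider $0<\phi\le\pi$. The terms with $i\phi\le\pi/2$ are nonnegative, and the first equals 1. By Abel summation the remaining terms total at most $(\phi/\pi)/\sin(\phi/2)\le1$ in absolute value. So $\operatorname{Re}\Psi'\le0$ on the unit circle, and hence on the disc.

Now $M(z)=(1+\varepsilon)(\Phi(z)-\Phi(1))$, where $\Phi(z)=\theta\Psi(z/\theta)+2\varepsilon^{-2}(\theta-z)$. On $|z|\le\theta$ we have $\operatorname{Re}\Phi'\le-2/\varepsilon^2$. Integrating from 1 to $z$ gives the second inequality in (5).

For the first, note that $\operatorname{Re}\Phi(z)\ge|\theta-z|/2\ge|1-z|/2-1/(2K)$. Using $\theta(1-\theta^{-k})\le k/K$, we get

$$K\Phi(1)+\frac12\le2\theta+\frac2\pi\Big(1+\frac{\ln K}2\Big)+\frac2{\varepsilon^2}+\frac12\le\frac{\ln K}\pi+\frac4{\varepsilon^2}.$$

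Hence $\operatorname{Re}M\ge\delta-(1-\varepsilon)\sigma$. ■

The quantity $\delta$ measures the effect of a delay. If $|z|=1$, or if $|z|\le\theta$ and $T\le\varepsilon K/2$, then

$$|1-z^k|\le2k\delta,\qquad0\le k\le T. \tag{6}$$

In the second case this follows from $\theta^T\le e^{\varepsilon/2}\le1+\varepsilon$.

### B. Linearized system

In this subsection suppose, as in [1], that $p^*>0$ and that the demands are differentiable at equilibrium. Let $h_s=-x_s'(p^{*s})\in[0,\beta_s]$, and let

$$\lambda^*=\min_{\|v\|=1}\sum_sh_s|v^s|^2$$

be the least curvature of $D$ at $p^*$. The linearization of A1 is

$$W_lA(z)v_l+\sum_{s\in S(l)}h_sz^{d_{sl}}\sum_{l'\in L(s)}z^{\tau_{l's}}v_{l'}=0. \tag{7}$$

*Theorem 1:* Suppose $T\le\varepsilon K/2$ and $\sqrt{\lambda^*}>(1+\varepsilon)\sigma$. Under the control law (4), every pole of (7) has modulus less than $K/(K+1)$.

*Proof:* Otherwise (7) holds for a number $z$ with $|z|\le\theta$ and a complex vector $v$ with $\|v\|=1$. Write $N(z)=X+jY$, and set

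$$m_s=\frac12\sum_{l\in L(s)}(z^{\tau_{ls}}+\bar z^{d_{sl}})v_l,\qquad e_s=\frac12\sum_{l\in L(s)}(z^{\tau_{ls}}-\bar z^{d_{sl}})v_l.$$

Let $|m|_h^2=\sum_sh_s|m_s|^2$. By (2) and (6), both $e$ and $(m_s-v^s)_s$ have seminorm at most $\delta$. In particular $\sqrt{\lambda^*}\le|m|_h+\delta$.

Multiplying (7) by $\bar v_l$ and summing over $l$ gives

$$N^2-\sigma^2+\sum_sh_s(m_s+e_s)\overline{(m_s-e_s)}=0.$$

Its real and imaginary parts yield

$$|m|_h^2\le\sigma^2+Y^2-(X^2-\delta^2),\qquad|XY|\le\delta|m|_h. \tag{8}$$

Eliminating $|m|_h$, we obtain

$$(X^2-\delta^2)(Y^2+\delta^2)\le\delta^2\sigma^2.$$

By (5), $X^2-\delta^2\ge\varepsilon^2\sigma^2$, so $|Y|\le\delta/\varepsilon$. If $\delta>0$ we also get $0<X\le\sigma+\delta$, and then

$$4\delta/\varepsilon^2\le|M|\le|X-\sigma|+|Y|\le\sigma+\delta+\delta/\varepsilon.$$

Thus $\delta\le\varepsilon^2\sigma/2$, which is also true if $\delta=0$. Now (8) gives

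$$\sqrt{\lambda^*}\le\sigma+|Y|+\delta\le\sigma+2\delta/\varepsilon\le(1+\varepsilon)\sigma,$$

a contradiction. ■

### C. Global convergence

We return to C1 and C2 alone. Optimal prices may vanish or be nonunique, and rate limits may be active. Let $H=\max\{2K,T\}$. An initial history consists of vectors $p(t)\ge0$ for $-H<t\le0$. Its distance from a minimizer $p^*$ is measured by

$$E=\max_{-H<t\le0}\big\{\|p(t)-p^*\|^2+D(p(t))-D(p^*)\big\}.$$

*Theorem 2:* Consider A1 with the control law (4).

(a) For all delays and every initial history, the prices converge to a minimizer of $D$ and the rates converge to $x^*$.

(b) Suppose also that $T\le\varepsilon K/2$, and that

$$D(p)-D(p^*)\ge\frac\lambda2\|p-p^*\|^2 \tag{9}$$

holds, with $\lambda>0$, on a convex set containing $p^*$ and all $p(t)$, $t>-H$. Then for $t\ge1$,

$$\|p(t)-p^*\|^2\le CK^4E\,\theta^{-2\alpha t},\qquad\alpha=\min\Big\{\frac14,\frac{\varepsilon\lambda}{16\sigma^2}\Big\},$$

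where $C$ depends only on $\varepsilon$.

*Proof:* We treat both parts together, taking $\lambda=\alpha=0$ in (a). The letter $C$ denotes constants that depend only on $\varepsilon$.

Put $r=\theta^\alpha$ and $\eta=\sum_ka_k(r^{2k}-1)$. As a function of $\alpha$, $\eta$ is convex and vanishes at 0. At $\alpha=1/2$ it equals $-M(\theta)$, which is at most $\sigma$ by (5). Hence $\eta\le2\alpha\sigma$, so

$$\eta\le\sigma/2,\qquad\eta\le\varepsilon\lambda/(8\sigma). \tag{10}$$

For real sequences write $\langle f,g\rangle=\sum_{t\in\mathbb Z}r^{2t}f(t)g(t)$ and $\hat f(z)=\sum_tf(t)z^t$. Let $\int$ denote the mean over the circle $|z|=r$. Then $\langle f,g\rangle=\int\operatorname{Re}(\hat f\,\overline{\hat g})$. On this circle (5) and (6) hold, and

$$2\operatorname{Re}M+\eta=\sum_ka_k|1-z^k|^2\ge0. \tag{11}$$

*Step 1: Truncation.* Fix a horizon $t_0\ge1$. Let $v(t)=0$ for $t\le-H$, and $v(t)=p(t)-p^*$ for $-H<t\le t_0$. For $t>t_0$ define

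$$v(t)=\frac{\sum_ka_kv(t-k)}{\sigma+\sum_ka_k}.$$

Then $w=Nv$ vanishes outside $(-H,t_0]$. Each $p^*+v(t)$ is a convex combination of $p^*$ and actual price vectors, so it is nonnegative and satisfies (9). Since $\eta<\sigma$, the sequence $r^{2t}\|v(t)\|$ decays geometrically. All sums below therefore converge.

Extend $x_s$ as a constant to negative arguments, and extend $B_s$ accordingly. Define

$$G_s(u)=B_s(p^{*s}+u)-B_s(p^{*s})+x_s^*u,\qquad u_s=\sum_{l\in L(s)}z^{\tau_{ls}}v_l,\qquad g_s=G_s'(u_s).$$

Each $G_s$ is convex, has a $\beta_s$-Lipschitz derivative, and satisfies $G_s(0)=G_s'(0)=0$. Also $\bar c\cdot v(t)\ge0$, and

$$\Delta(t):=D(p^*+v(t))-D(p^*)=\sum_sG_s(v^s(t))+\bar c\cdot v(t). \tag{12}$$

*Step 2: The projection.* For all $t$ define

$$\nu_l=W_lAv_l+\sum_{s\in S(l)}z^{d_{sl}}g_s+\bar c_l. \tag{13}$$

For $1\le t\le t_0$, algorithm A1 says that $\nu_l(t)\ge0$ and $\nu_l(t)p_l(t)=0$. If $p_l(t)=0$, then

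$$w_l(t)=-\sigma p_l^*-\sum_ka_kp_l(t-k)\le0.$$

So $w_l(t)\nu_l(t)\le0$ for all $t\ge1$.

Consider the remaining times $-H<t\le0$, where $r^{2t}\le1$. The absolute values of the coefficients of $N$ and $A$ sum to at most $C$. The first and last terms of (13) thus contribute at most $CHE$ to $\sum_l\langle w_l,\nu_l\rangle$; for the last we use $0\le\bar c\cdot v\le\Delta$.

For the middle term, let $\tilde w_l$ and $\tilde v_l$ be the Euclidean norms of $w_l$ and $v_l$ over these times. Since $|g_s|\le\beta_s|u_s|$, inequality (2) bounds its contribution by $\sum_s\beta_s\tilde w^s\tilde v^s\le\|\tilde w\|\|\tilde v\|\le CHE$. Therefore

$$J:=\sum_l\langle w_l,\nu_l\rangle\le CHE. \tag{14}$$

We now bound $J$ from below.

*Step 3: The sources.* A convex function $G$ on $\mathbb R$ with $\beta$-Lipschitz derivative satisfies [16, Theorem 2.1.5]

$$G'(u)(u-u')\ge G(u)-G(u')+\frac{(G'(u)-G'(u'))^2}{2\beta}. \tag{15}$$

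Taking $u=0$ shows that $G_s\ge(G_s')^2/(2\beta_s)$.

Apply (15) at $u=u_s(t)$, with weight $\sigma$ for $u'=0$ and weight $a_k$ for $u'=u_s(t-k)$. Summing over $t$ and using (11),

$$\langle Nu_s,g_s\rangle\ge(\sigma-\eta)\sum_tr^{2t}G_s(u_s(t))+\frac1{2\beta_s}\int(\sigma+2\operatorname{Re}M+\eta)|\hat g_s|^2.$$

Write $X=\operatorname{Re}N$ and $X_0=X-\varepsilon\sigma/2$. By (5), (10) and (11), $X_0\ge\max\{\delta,\sigma/2\}$. Split $\sigma-\eta$ into $\varepsilon\sigma$ and a nonnegative remainder, and use $G_s\ge(G_s')^2/(2\beta_s)$ on the remainder. This gives

$$\langle Nu_s,g_s\rangle\ge\varepsilon\sigma\sum_tr^{2t}G_s(u_s(t))+\frac1{\beta_s}\int X_0|\hat g_s|^2.$$

The contribution of source $s$ to $J$ is

$$\sum_{l\in L(s)}\langle w_l,z^{d_{sl}}g_s\rangle=\langle Nu_s,g_s\rangle+\int\operatorname{Re}(f_s\overline{\hat g_s}),\qquad f_s=\sum_{l\in L(s)}(\bar z^{d_{sl}}-z^{\tau_{ls}})\hat w_l.$$

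By (2) and (6), $\sum_s\beta_s|f_s|^2\le4\delta^2|N|^2\|\hat v\|^2$. Completing the square in $\hat g_s$, we find that the sources together contribute at least

$$\varepsilon\sigma\sum_tr^{2t}\sum_sG_s(u_s(t))-\int\frac{\delta^2|N|^2}{X_0}\|\hat v\|^2. \tag{16}$$

*Step 4: The dual function.* The last term of (13) contributes $(\sigma-\eta)\sum_tr^{2t}\,\bar c\cdot v(t)$ to $J$, and $\sigma-\eta\ge\varepsilon\sigma$. Smoothness and $G_s\ge(G_s')^2/(2\beta_s)$ give

$$G_s(v^s)\le2G_s(u_s)+\beta_s(v^s-u_s)^2.$$

Hence, by (12), (2) and (6),

$$\sum_tr^{2t}\Big[\sum_sG_s(u_s(t))+\bar c\cdot v(t)\Big]\ge\frac12\sum_tr^{2t}\Delta(t)-2\int\delta^2\|\hat v\|^2. \tag{17}$$

*Step 5: The links.* The first term of (13) contributes $\int\operatorname{Re}(\bar NA)\|\hat v\|^2$, and $\operatorname{Re}(\bar NA)=X(|N|^2-\sigma^2)$. With (16), (17) and $2\varepsilon\le1$, this gives

$$J\ge\frac{\varepsilon\sigma}2\sum_tr^{2t}\Delta(t)+\int\Gamma\|\hat v\|^2,\qquad\Gamma=X(|N|^2-\sigma^2)-\frac{\delta^2|N|^2}{X_0}-\sigma\delta^2.$$

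Let $q=X-\delta^2/X_0$. Since $X_0\ge\delta$, (5) gives $\varepsilon\sigma\le q\le X$. Since $X_0\ge\sigma/2$,

$$\Gamma\ge q\,(|M|^2+2\sigma\operatorname{Re}M)-3\sigma\delta^2.$$

If $\operatorname{Re}M<0$ then $q\le\sigma$. So (11) shows that $2q\sigma\operatorname{Re}M\ge-\sigma^2\eta$ in all cases. By (5), $3\delta^2\le\varepsilon|M|^2/2$. Thus

$$\Gamma\ge\varepsilon\sigma|M|^2/2-\sigma^2\eta.$$

By (9) and (10), $\sigma^2\eta\|v(t)\|^2\le\varepsilon\sigma\Delta(t)/4$. Combining this with (14) and $1/\sigma\le K$, we arrive at

$$\sum_tr^{2t}\big(\|(Mv)(t)\|^2+\Delta(t)\big)\le CKHE. \tag{18}$$

*Step 6: Conclusion.* Since $|M|\ge|1-z|$, the right side of (18) also bounds $\sum_tr^{2t}\|v(t)-v(t-1)\|^2$. Moreover $(Mv)(t_0+1)=-\sigma v(t_0+1)$. Together these bound $v(t_0+1)$ and its distance from $v(t_0)$, so

$$r^{2t_0}\|p(t_0)-p^*\|^2\le CK^3HE. \tag{19}$$

In (b) we have $H=2K$, which proves that part.

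In (a) we have $r=1$, and (19) shows that the prices are bounded. Letting $t_0\to\infty$ shows that $D(p(t))\to D(p^*)$ and $p(t)-p(t-1)\to0$. So along some sequence $t_i\to\infty$, the vectors $p(t_i-H+1),\dots,p(t_i)$ all tend to one minimizer $p^\circ$. Apply (19) from time $t_i$, with $p^\circ$ in place of $p^*$. The corresponding $E$ tends to zero as $i\to\infty$. Hence $p(t)\to p^\circ$, and the rates converge by C1. ■

### D. Choice of memory

In the setting of [1], $p^*$ is positive and unique and all $h_s>0$. Then $\lambda^*>0$. Indeed, if $v^s=0$ for all $s$, then $c\cdot v=\sum_sx_s^*v^s=0$. So $D$ is constant in the direction $v$, and $v=0$ by uniqueness. It follows that (9) holds near $p^*$ for every $\lambda<\lambda^*$. By convexity it holds on every bounded set for some $\lambda>0$. If $K\ge2T/\varepsilon$, Theorem 2 therefore gives exponential convergence from every initial history.

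Given $\lambda\in(0,1]$, let $K$ be the least integer with $K\ge2T/\varepsilon$ and $(1+\varepsilon)\sigma<\sqrt\lambda$. For fixed $\varepsilon$,

$$K=O\big(T+\lambda^{-1/2}\ln(2/\lambda)\big).$$

Theorem 1 applies if $\lambda^*\ge\lambda$. Theorem 2(b) applies with $\alpha\ge\varepsilon/16$ if (9) holds with this $\lambda$. In both cases the time constant is $O(K)$. If $T\le\lambda^{-1/2}$ and $\lambda\to0$, then (3) gives

$$K\sim\frac{(1+\varepsilon)^2}{1-\varepsilon}\cdot\frac{\ln(1/\lambda)}{2\pi\sqrt\lambda}. \tag{20}$$

For comparison with earlier rates, take equality in (1). Let the condition number $\kappa$ be the value of $1/\lambda^*$ when every $T_{ls}$ is replaced by 1. Then $1/\lambda^*\le T^2\kappa$, so the local time constant exceeds $T\sqrt\kappa$ by at most a logarithmic factor.

It can be much smaller. Suppose that at each link a fraction $T^{-2}$ of $\sum_sn_s\beta_s$ comes from sources with $T_{ls}=T$, and the rest from sources with $T_{ls}=1$. Then $1/\lambda^*\le2\kappa$. For $\kappa=T^2$ the time constant is $O(T\ln T)$, whereas $T\sqrt\kappa=T^2$.

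## IV. LIMITS ON PERFORMANCE

Let $\mathcal N(\lambda)$ be the class of networks of Section III-B, together with their bounds $W_l$, for which $\lambda^*\ge\lambda$ and $T\le\lambda^{-1/2}$. A *linear link law* is one that near equilibrium has the form

$$P(z)p_l=zQ(z)(y_l-c_l),\qquad y_l(t)=\sum_{s\in S(l)}x_s(t-\tau_{sl}).$$

Here $P$ and $Q$ are real polynomials of any degree, chosen from $W_l$ and $\lambda$. We normalize $P(0)=1$. We require $P(1)=0$, so that a fully used link can hold a positive price. This class contains price averaging, momentum and extrapolation.

Let $\rho^*(\lambda)$ be the supremum of those $\rho$ for which some linear link law has all poles of modulus at most $e^{-\rho}$ on every network in $\mathcal N(\lambda)$.

*Theorem 3:* As $\lambda\to0$,

$$\rho^*(\lambda)=(2\pi+o(1))\frac{\sqrt\lambda}{\ln(1/\lambda)}.$$

The lower bound is attained by the globally convergent laws (4). The upper bound holds already for networks with one link.

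*Proof:* The lower bound follows from Theorem 1 and (20), since $\varepsilon$ is arbitrary. For the upper bound, fix $\varepsilon\in(0,1/10]$ and let $\lambda$ be small in terms of $\varepsilon$. Take a law that achieves some $\rho>0$, and let $1<r<e^\rho$.

*Step 1: Test networks.* Take one link with $W_l=1$. Give it a source with slope $\lambda$ and no delay. Add sources with round trip delays $k\ge0$ and slopes $h_k\ge0$. Quadratic utilities realize any positive slopes, with $\beta_s$ equal to the slope; sources of slope zero are omitted. The network is in $\mathcal N(\lambda)$ if

$$\sum_kh_k(k+1)^2\le1-\lambda \tag{21}$$

and $k+1\le\lambda^{-1/2}$ for each delay used. Its characteristic polynomial $P+zQ(\lambda+\sum_kh_kz^k)$ then has no root in $|z|\le r$. Consequently, on that disc,

$$Z(z):=-\lambda-\frac{P(z)}{zQ(z)}\ne\sum_kh_kz^k. \tag{22}$$

The function $1/Z=-zQ/(P+\lambda zQ)$ is analytic there. Using $h_0$ alone shows that $Z$ avoids $[0,1-\lambda]$. So the principal branch

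$$V=(\varepsilon^{-2}-1/Z)^{-1/2}$$

is analytic and has positive real part. It satisfies $V(0)=\varepsilon$ and $0<V(1)\le\sqrt\lambda$. With $b=(r-1)/(r+1)$, Harnack's inequality gives

$$b\le\sqrt\lambda/\varepsilon. \tag{23}$$

*Step 2: A region that $Z$ avoids.* Let $z=re^{j\omega}$ with $7\sqrt\lambda\le\omega\le\varepsilon$. Suppose $Z(z)$ is finite, with argument $\psi\in[0,2\pi)$, and put $k=\lfloor\psi/\omega\rfloor$. Then

$$Z=he^{jk\omega}+h'e^{j(k+1)\omega},\qquad h,h'\ge0,\quad h+h'\le|Z|/\cos(\omega/2).$$

The slopes $h_k=hr^{-k}$ and $h_{k+1}=h'r^{-k-1}$ violate (22). Their delays are admissible, since $k+2\le2\pi/\omega+2\le\lambda^{-1/2}$. They must therefore violate (21). Hence $|Z|(k+2)^2>(1-\lambda)\cos(\omega/2)$, and

$$\sqrt{|Z|}\,(\psi+2\omega)\ge(1-\varepsilon)\omega. \tag{24}$$

In particular $|Z|\ge\omega^2/64$. Thus $|V|^{-2}\le65/\omega^2$ and $|V|\ge\omega/9$. The last bound also holds if $Z=\infty$.

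*Step 3: A boundary estimate.* Let $\xi=(r-z)/(r+z)$ and $R=\sqrt\xi\sqrt V$. Both have positive real part in $|z|<r$. We claim that at the points of Step 2,

$$\operatorname{Re}\big(V+5R/\varepsilon\big)\ge(1-4\varepsilon)\,\omega/2. \tag{25}$$

At these points $\xi=-j\tan(\omega/2)$. Suppose first that $\arg V\ge-\pi/2+\varepsilon$. Then $\arg R\in[-\pi/2+\varepsilon/2,0]$, and

$$\operatorname{Re}R\ge\frac{\omega}{\sqrt{18}}\sin\frac\varepsilon2\ge\frac{\varepsilon\omega}{10},$$

which gives (25).

Otherwise $-V^2$ has an argument $\phi\in(0,2\varepsilon)$. From $1/Z=\varepsilon^{-2}+1/(-V^2)$ we get $0<\psi<\phi$ and $|Z|\le\min\{\varepsilon^2,|V|^2\}$. By (24),

$$\operatorname{Re}V=|V|\sin\frac\phi2\ge(1-\varepsilon)\sqrt{|Z|}\,\frac\psi2\ge(1-\varepsilon)(1-3\varepsilon)\frac\omega2.$$

This proves (25). By conjugate symmetry the same bound holds at $re^{-j\omega}$.

*Step 4: The Poisson integral.* The function $\operatorname{Re}(V+5R/\varepsilon)$ is positive and harmonic in $|z|<r$. It is continuous up to the circle except at $-r$. By Fatou's lemma, its value at $z=1$ is at least the Poisson integral of its boundary values. The Poisson kernel satisfies

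$$\frac{r^2-1}{|re^{j\omega}-1|^2}\ge\frac b{b^2+\omega^2/4}.$$

Using $\xi(1)=b$, (25) and (23), we obtain

$$\sqrt\lambda+\frac5\varepsilon\sqrt{b\sqrt\lambda}\ \ge\ \frac{1-4\varepsilon}\pi\int_{7\sqrt\lambda}^{\varepsilon}\frac{b\,\omega/2}{b^2+\omega^2/4}\,d\omega\ \ge\ \frac{(1-4\varepsilon)b}\pi\Big(\ln\frac1\lambda-C\Big),$$

where $C$ depends only on $\varepsilon$. By (23) the left side is $O(\sqrt\lambda)$. Hence $b=o(\sqrt\lambda)$, and the left side is in fact $(1+o(1))\sqrt\lambda$. These estimates are uniform in the law and in $r$. Letting $r\uparrow e^\rho$ gives

$$\tanh\frac\rho2\le\Big(\frac\pi{1-4\varepsilon}+o(1)\Big)\frac{\sqrt\lambda}{\ln(1/\lambda)}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. ■

Negative weights are essential for this rate.

*Proposition 1:* Let $\lambda<1/8$. Consider a linear link law of the form A1 with positive stepsizes and nonnegative weights. If its linearization is stable throughout $\mathcal N(\lambda)$, then on some network in $\mathcal N(\lambda)$ it has a real pole of at least $1-8\lambda$.

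*Proof:* Use the test networks above, where now $Q=\gamma$. On the unit disc $Z$ avoids $[0,1/2]$. So $(1-1/(2Z))^{1/2}=1+\gamma z/4+\cdots$ has positive real part there, and Carathéodory's coefficient bound gives $\gamma\le8$.

With the single source of slope $\lambda$, the characteristic polynomial is $1-\sum_\tau\mu(\tau)z^{\tau+1}+\gamma\lambda z$. It is positive at $z=1$ and at most $1-(1-8\lambda)z$ for $z\ge1$. It therefore has a root in $(1,1/(1-8\lambda)]$. ■

## V. CONCLUSION

With the weights (4), price averaging converges globally for Lipschitz demands and arbitrary constant delays, whenever a dual optimum exists. On $\mathcal N(\lambda)$ the weights can be tuned to give the local exponent $(2\pi-o(1))\sqrt\lambda/\ln(1/\lambda)$. No linear link law tuned from $W_l$ and $\lambda$ improves on this asymptotically, and nonnegative weights give only $O(\lambda)$.

The results have limitations. Like Theorem 2 of [1], they assume exact prices and constant delays, so they do not cover the noise of random marking. Each link stores $2K$ prices. Fast convergence requires a common $K$ matched to the curvature and the largest delay. The constant $2\pi$ is asymptotic and concerns the poles; the exponent guaranteed far from equilibrium is smaller by a factor depending on $\varepsilon$, and it uses the growth constant on a set containing the whole trajectory. Finally, Theorem 3 does not restrict nonlinear or time-varying laws, or links that know the individual delays.
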